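# Convergence of Pseudo Mirror Descent by Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent learns a positive function by taking mirror steps along random and possibly biased directions. Its main convergence theorem, due to Yang, Wang, Kiyavash and He, says that almost surely the objective values converge and, along a subsequence, the inner product of the gradient with the mean direction tends to zero. Existing proofs rest on the supermartingale convergence theorem. We give a short, complete proof under the same hypotheses. It replaces that theorem by the expansion of one square, and uses no stopping times, upcrossings or imported maximal inequality. We also recover both nonasymptotic rates. The error terms published for the Polyak-Łojasiewicz case are too small, as a one-dimensional example shows, so we prove that result with corrected terms.

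## 1 Introduction

Positivity constraints arise whenever one estimates the intensity of a point process. Yang et al. [2019] handle them by combining a mirror map, which keeps the iterates positive, with the pseudo-gradients of Poljak and Tsypkin [1973]. Their general guarantee, Theorem 3 of that paper, requires neither a convex objective nor unbiased directions. Their Theorems 5 and 6 give rates under other step size rules.

Smoothness shows at once that the objective decreases in conditional mean, up to a summable error. The difficulty lies in deducing that individual trajectories stop oscillating. This is the step we simplify.

### 1.1 Almost Sure Convergence: Existing Proofs

**Compensation and upcrossings.** Following Poljak and Tsypkin [1973], Yang et al. [2019] add the future errors to the objective and invoke the convergence of the resulting supermartingale. The usual proof of that theorem [Doob, 1953] defines successive passage times across an interval, bounds the expected number of crossings, and takes a union over rational intervals.

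**Almost supermartingales.** The shortest presentation we know applies the theorem of Robbins and Siegmund [1971] to the descent inequality; see Weissmann [2026, Theorem 4.2.3] for stochastic gradients. That theorem contains the whole difficulty. Its standard proof is again a reduction to Doob's theorem, as set out by Neri and Powell [2024].

**Maximal inequalities.** Upcrossings can be avoided by reducing to a square-integrable process, proving convergence in mean square, and upgrading it with a maximal inequality, in the manner of Isaac [1965]. The maximal inequality then needs its own proof, usually by first passage times. Acciaio et al. [2013] instead derive Doob's maximal inequalities from deterministic ones.

### 1.2 Our Contribution

Let $Y_k$ be the exponential of minus the optimality gap, and let $R_k$ be its running maximum or its running minimum. In either case $R_{k+1}$ equals $R_k$ or $Y_{k+1}$, so

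$$(Y_{k+1}-R_{k+1})^2\le (Y_{k+1}-R_k)^2. \tag{1}$$

Expanding the right side and summing shows that the maximum and the minimum over a late time window are both close to the last value. Hence they are close to each other, which is convergence. This one computation takes the place of the compensated process and of the entire crossing or first passage argument. Beyond the basic rules of conditional expectation, the proof needs only Jensen's inequality, Fatou's lemma and monotone convergence.

The ingredients have precedents. For the running maximum, the summed form of (1) appears in the proof of Proposition 2.1 of Acciaio et al. [2013], with $p=2$. Dubins et al. [2009] use the squared distances to both extremes in studying the diameter of a martingale. Exponentiating to obtain a bounded process is a textbook device. What we add is the direct passage from (1) to convergence, which we have not found in the literature.

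The simplification concerns Theorem 3. The descent inequality is standard, as are the arguments for the rates [Chung, 1954, Ghadimi and Lan, 2013, Karimi et al., 2016]. We include them so that all three convergence theorems are covered, and we keep the theorem numbers of Yang et al. [2019].

## 2 Pseudo Mirror Descent in Hilbert Spaces

Let $\mathcal H$ be a real Hilbert space of functions, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We minimize $f$ over the cone $\mathcal H_+$ of nonnegative functions, and write $C=\operatorname{int}(\mathcal H_+)$.

**Mirror map.** Let $\Phi:C\to\mathbb R$ be continuously differentiable and $\mu$-strongly convex for a norm $\|\cdot\|_\sharp$, whose dual norm is $\|\cdot\|_{\sharp,*}$. Put

$$\Delta_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle,\qquad \Phi^*(u)=\sup_{x\in C}\{\langle x,u\rangle-\Phi(x)\}.$$

**Assumption 1.** *The minimum $f^*$ of $f$ is finite and attained in $C$. The gradient $\nabla\Phi^*$ maps $\mathcal H$ into $C$. The function $f_\Phi=f\circ\nabla\Phi^*$ has a gradient at each point of $\nabla\Phi(C)$ and, for a constant $L=M/\mu$,*

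$$\|\nabla f_\Phi(u)-\nabla f_\Phi(w)\|_\sharp\le L\|u-w\|_{\sharp,*}\qquad (u,w\in\nabla\Phi(C)). \tag{2}$$

### 2.1 Pseudo-gradients

Starting from $x^{(0)}\in C$, the algorithm uses deterministic step sizes $\eta_k\ge0$ and random directions $g^{(k+1)}\in\mathcal H$:

$$x^{(k+1)}=\operatorname*{argmin}_{x\in C}\big\{\eta_k\langle g^{(k+1)},x\rangle+\Delta_\Phi(x,x^{(k)})\big\}. \tag{3}$$

Let $\mathbb E_k$ denote conditional expectation given $\mathcal F^{(k)}=\sigma(x^{(0)},\dots,x^{(k)})$. We abbreviate

$$u_k=\nabla\Phi(x^{(k)}),\qquad V_k=f(x^{(k)})-f^*\ge0,\qquad a_k=\langle\nabla f_\Phi(u_k),\mathbb E_k g^{(k+1)}\rangle.$$

**Definition 1** (Pseudo-gradient). *The direction $g^{(k+1)}$ is a pseudo-gradient if its conditional mean exists and $a_k\ge0$ almost surely.*

All directions below are pseudo-gradients.

### 2.2 Convergence: Statements and Discussion

The only property of the update that we need is the following, proved in Appendix A.

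**Lemma 2.** *Under Assumption 1, if $\mathbb E_k\|g^{(k+1)}\|_{\sharp,*}^2<\infty$ almost surely, then*

$$\mathbb E_kV_{k+1}\le V_k-\eta_ka_k+\tfrac12L\eta_k^2\,\mathbb E_k\|g^{(k+1)}\|_{\sharp,*}^2. \tag{4}$$

**Almost sure convergence.** The main theorem is proved in Appendix B.

**Theorem 3.** *Let Assumption 1 hold, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Suppose that*

$$\mathbb E_k\|g^{(k+1)}\|_{\sharp,*}^2\le\lambda_{k+1}+\rho a_k \tag{5}$$

*for constants $\rho>0$ and $\lambda_k\ge0$ with $\sum_k\eta_k^2\lambda_{k+1}<\infty$. Then, almost surely, $f(x^{(k)})$ has a finite limit and $\liminf_k a_k=0$.*

**Remark 4.** The proof gives the stronger conclusion that $\sum_k\eta_ka_k<\infty$ almost surely. It uses $\sum_k\eta_k^2<\infty$ only to ensure that $L\rho\eta_k\le1$ eventually.

**A rate under smoothness.** For the rates, put $v_k=\mathbb EV_k$, assume $v_0<\infty$, and replace (5) by

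$$\mathbb E\|g^{(k+1)}\|_{\sharp,*}^2\le c_2^2+c_3^2\,\mathbb Ea_k, \tag{6}$$

where the expectations are understood to be finite. The next result is proved in Appendix C.

**Theorem 5.** *Let Assumption 1 and (6) hold. If $\eta_k=\Theta(1/\sqrt k)$ and $Lc_3^2\eta_k\le2$ for all $k$, then*

$$\min_{0\le i\le k}\mathbb Ea_i=\mathcal O(\log k/\sqrt k).$$

**Rates under the Polyak-Łojasiewicz condition.** Convergence to $f^*$ needs one more hypothesis.

**Assumption 2.** *For some $\gamma>0$ and all $x\in C$, $\ \|\nabla f_\Phi(\nabla\Phi(x))\|^2\ge2\gamma(f(x)-f^*)$.*

**Theorem 6** (Corrected form). *Let Assumptions 1 and 2 and (6) hold. Suppose that, for some $c_1>0$ and every $k$ with $v_k>0$,*

$$\mathbb Ea_k\ge c_1\mathbb E\|\nabla f_\Phi(u_k)\|^2. \tag{7}$$

*Write $\kappa=\gamma c_1$.*

*(a) If $\eta_k\equiv\eta$ with $0<\eta<\min\{1/(2\kappa),\,2/(Lc_3^2)\}$, and $q=1-\kappa\eta(2-Lc_3^2\eta)$, then*

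$$v_k\le q^kv_0+\frac{Lc_2^2\eta^2}{2(1-q)}.$$

*(b) If $\eta_k=\min\{(2k+1)/(\kappa(k+1)^2),\,1/(Lc_3^2)\}$, then for all $k\ge0$,*

$$v_k\le\Big(\frac{\eta_k}{\eta_0}\Big)^2v_0+\frac{Lc_2^2}{\kappa}\,\eta_k=\mathcal O(1/k).$$

The proof is in Appendix D. Yang et al. [2019] state (a) without the factor $1/(1-q)$. In (b) they state $v_k\le Lc_2^2/(2\kappa^2k)$ for $k\ge Lc_3^2/\kappa$. Both of those bounds are false (Section 3.2), although the contraction factor $q$ and the order $1/k$ are correct.

In their Theorem 5 and in their version of (7), the printed gradient is one iterate later than the one used in their proofs. We follow the indexing of their proofs. Appendix D also treats (7) as printed.

## 3 Two One-Dimensional Examples

Take $\mathcal H=\mathbb R$ and $\Phi(x)=x^2/2-\log x$. This function is $1$-strongly convex, and $\Phi'(x)=x-1/x$ maps $(0,\infty)$ onto $\mathbb R$. Setting $f(x)=F(x-1/x)$ gives $f_\Phi=F$. Let $\xi_1,\xi_2,\dots$ be independent uniform signs.

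### 3.1 Theorem 3 Contains the Convergence of Random Series

Let $F(u)=1+\cos u$ and $g^{(k)}=\xi_k$, with step sizes as in Theorem 3. Put $S_k=\sum_{i<k}\eta_i\xi_{i+1}$. Applying the theorem with $u_0=0$ and with $u_0=\pi/2$ shows that $\cos S_k$ and $\sin S_k$ converge almost surely. The increments of $S_k$ tend to zero, so $S_k$ converges. Thus any proof of Theorem 3 must also yield the classical convergence theorem for series with random signs.

### 3.2 The Published Error Terms in Theorem 6 Fail

Let $F(u)=u^2/2$, $u_0=1$ and $g^{(k+1)}=u_k+\xi_{k+1}$. The hypotheses hold with $L=\gamma=c_1=c_2=c_3=1$, and

$$v_0=\tfrac12,\qquad v_{k+1}=(1-\eta_k)^2v_k+\tfrac12\eta_k^2.$$

**Constant steps.** For $\eta=1/4$ we get $v_k\to1/14$. The published bound tends to $1/32$, while the bound in Theorem 6(a) tends to exactly $1/14$.

**Decreasing steps.** Here $\eta_0=1$ and $\eta_1=3/4$, so $v_2=5/16$. The published bound is $1/4$.

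The index in (7) is not the cause. In both cases $v_{k+1}$ is a convex combination of $v_k$ and $\eta_k/(4-2\eta_k)$, and the latter is nonincreasing and at most $v_0$. By induction, $v_k\ge v_{k+1}\ge\eta_k/(4-2\eta_k)$. Hence (7) also holds with $u_{k+1}$ on its right side.

## 4 Conclusion

Almost sure convergence of pseudo mirror descent follows from two telescoping sums. Summing the descent inequality controls the gradients, and summing (1) controls the oscillation of the objective. The second sum does not involve the mirror map, so it applies to any method whose nonnegative objective decreases in conditional mean up to summable deterministic errors.

# Appendix

## A Proof of Lemma 2

The gap $\Gamma(x,u)=\Phi(x)+\Phi^*(u)-\langle x,u\rangle\ge0$ is convex and differentiable in each variable on $C\times\mathcal H$. Its infimum over $x$ is zero, so it vanishes exactly when $\nabla\Phi(x)=u$. Its minimum over $u$ is therefore also zero, so it vanishes exactly when $\nabla\Phi^*(u)=x$. Thus $\nabla\Phi$ and $\nabla\Phi^*$ are inverse bijections between $C$ and $\mathcal H$.

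Up to a constant, the objective in (3) is $\Gamma(x,u_k-\eta_kg^{(k+1)})$. Consequently

$$u_{k+1}=u_k-\eta_kg^{(k+1)},\qquad V_k=f_\Phi(u_k)-f^*.$$

By (2),

$$f_\Phi(u+h)-f_\Phi(u)-\langle\nabla f_\Phi(u),h\rangle=\int_0^1\langle\nabla f_\Phi(u+th)-\nabla f_\Phi(u),h\rangle\,dt\le\tfrac12L\|h\|_{\sharp,*}^2.$$

Set $u=u_k$ and $h=-\eta_kg^{(k+1)}$, and apply $\mathbb E_k$. The moment hypothesis makes every term conditionally integrable. ∎

## B Proof of Theorem 3

### B.1 An Oscillation Lemma

**Lemma 7.** *Let $Y_k\in[0,1]$ be adapted, with $\mathbb E_kY_{k+1}\ge Y_k-b_k$ for summable constants $b_k\ge0$. Then $Y_k$ converges almost surely.*

*Proof.* Fix $n$, and let $(R_k)_{k\ge n}$ be either the running maximum or the running minimum of $Y_n,Y_{n+1},\dots$. Since $R_{k+1}$ is $R_k$ or $Y_{k+1}$,

$$(Y_{k+1}-R_{k+1})^2\le(Y_{k+1}-R_k)^2=(Y_k-R_k)^2+Y_{k+1}^2-Y_k^2-2R_k(Y_{k+1}-Y_k).$$

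As $R_k\in[0,1]$ is $\mathcal F^{(k)}$-measurable, $\mathbb E[R_k(Y_{k+1}-Y_k)]\ge-b_k$. Take expectations and sum over $n\le k<N$, using $R_n=Y_n$:

$$\mathbb E(Y_N-R_N)^2\le\mathbb EY_N^2-\mathbb EY_n^2+2\sum_{k\ge n}b_k.$$

This holds for both extremes, so $(s+t)^2\le2s^2+2t^2$ gives

$$\mathbb E\Big(\max_{n\le k\le N}Y_k-\min_{n\le k\le N}Y_k\Big)^2\le4\Big(\mathbb EY_N^2-\mathbb EY_n^2+2\sum_{k\ge n}b_k\Big).$$

Let $N\to\infty$. By monotone convergence,

$$\mathbb E\Big(\limsup_kY_k-\liminf_kY_k\Big)^2\le4\Big(\limsup_N\mathbb EY_N^2-\mathbb EY_n^2+2\sum_{k\ge n}b_k\Big).$$

The right side has lower limit $0$ as $n\to\infty$, so the left side is $0$. ∎

### B.2 The Main Proof

Put $b_k=\frac12L\eta_k^2\lambda_{k+1}$, which is summable. Choose $m$ such that $L\rho\eta_k\le1$ for all $k\ge m$. By (4) and (5),

$$\mathbb E_kV_{k+1}\le V_k-\tfrac12\eta_ka_k+b_k\qquad(k\ge m). \tag{8}$$

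We may assume that $V_m$ is bounded. Indeed, the events $\{V_m\le j\}\in\mathcal F^{(m)}$ exhaust the sample space, and conditioning on one of positive probability preserves (8).

Taking expectations in (8) and summing gives, for every $N>m$,

$$\mathbb EV_N+\tfrac12\,\mathbb E\sum_{k=m}^{N-1}\eta_ka_k\le\mathbb EV_m+\sum_{k\ge m}b_k<\infty.$$

By Fatou's lemma and monotone convergence, $\liminf_kV_k<\infty$ and $\sum_k\eta_ka_k<\infty$ almost surely. Since $a_k\ge0$ and $\sum_k\eta_k=\infty$, it follows that $\liminf_ka_k=0$.

Finally, Jensen's inequality and (8) give

$$\mathbb E_ke^{-V_{k+1}}\ge e^{-V_k-b_k}\ge e^{-V_k}-b_k\qquad(k\ge m).$$

By Lemma 7, $e^{-V_k}$ converges almost surely. So $V_k$ converges in $[0,\infty]$, and its limit is finite because $\liminf_kV_k<\infty$. ∎

## C Proof of Theorem 5

Put $\alpha_k=\eta_k(1-\frac12Lc_3^2\eta_k)\ge0$. By (4) and (6), every $v_k$ is finite and

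$$v_{k+1}\le v_k-\alpha_k\mathbb Ea_k+\tfrac12Lc_2^2\eta_k^2. \tag{9}$$

Summing and using $v_{k+1}\ge0$, we obtain

$$\Big(\sum_{i=0}^k\alpha_i\Big)\min_{0\le i\le k}\mathbb Ea_i\le v_0+\tfrac12Lc_2^2\sum_{i=0}^k\eta_i^2.$$

The sum on the left is $\Theta(\sqrt k)$, and the right side is $\mathcal O(\log k)$. ∎

## D Proof of Theorem 6

Assumption 2 and (7) give $\mathbb Ea_k\ge2\kappa v_k$, which is trivial when $v_k=0$. Both step size rules have $\alpha_k>0$, so (9) yields

$$v_{k+1}\le(1-2\kappa\alpha_k)v_k+\tfrac12Lc_2^2\eta_k^2. \tag{10}$$

**Constant step size.** The coefficient of $v_k$ in (10) is $q\in(0,1)$. Iterating and summing the geometric series proves (a).

**Decreasing step size.** Fix $k$, and write $t=\kappa\eta_k\in(0,1]$ and $B=Lc_2^2/\kappa$. Since $\alpha_k\ge\eta_k/2$, (10) gives $v_{k+1}\le(1-t)v_k+\frac12tB\eta_k$. Moreover,

$$\frac1{\eta_k}=\max\Big\{\kappa\Big(\frac k2+\frac34+\frac1{8k+4}\Big),\ Lc_3^2\Big\}$$

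increases by at most $\kappa/2$ per step. Hence $\eta_{k+1}\ge\eta_k/(1+t/2)\ge(1-t/2)\eta_k$.

The bound in (b) holds at $k=0$. If it holds at $k$, then $1-t\le(1-t/2)^2$ gives

$$v_{k+1}\le(1-t)\Big(\frac{\eta_k}{\eta_0}\Big)^2v_0+\Big(1-\frac t2\Big)B\eta_k\le\Big(\frac{\eta_{k+1}}{\eta_0}\Big)^2v_0+B\eta_{k+1}.\qquad∎$$

**Condition (7) as printed.** With $u_{k+1}$ on the right side of (7), we have $\mathbb Ea_k\ge2\kappa v_{k+1}$, and (9) becomes

$$(1+2\kappa\alpha_k)v_{k+1}\le v_k+\tfrac12Lc_2^2\eta_k^2.$$

Then (a) holds with $q=1/(1+2\kappa\alpha_0)$. For decreasing steps, $v_k\le A\eta_k=\mathcal O(1/k)$ with $A=\max\{v_0/\eta_0,\,3B/2\}$. This follows by induction, since for $0<t\le1$,

$$v_{k+1}\le A\eta_k\,\frac{1+t/3}{1+t}\le\frac{A\eta_k}{1+t/2}\le A\eta_{k+1}.$$
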